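\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Critical Adaptation Rates for Adaptive Synchronization of Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf \large Abstract}

Lin and Ma added a cubic coupling to the standard adaptive synchronization scheme in order to treat quadratic systems. We ask when the scheme works without it. Let $Q$ be the quadratic part of the driving system, let the driving signal be bounded, and let $r_i$ be the adaptation rates of the gains. If $e\cdot Q(e)\le|e|\sum\gamma_ie_i^2$ and $\sum\gamma_i^2/r_i<4$, linear coupling synchronizes from every initial state, whichever coefficients are unknown. The constant $4$ is optimal. When the functions multiplying the unknown parameters are bounded, we prove a dichotomy: either every response synchronizes or some response explodes in finite time, and only $Q$ and the rates decide which. If, moreover, all equations share one gain, the critical rate is found exactly for every $Q$. It is the largest Hardy constant of an exploding solution of $\dot\zeta=Q(\zeta)$. Examples show that, with separate gains, a response to the Lorenz system can explode after a linear change of coordinates, and that raising a rate can destroy global synchronization.

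\section{Introduction}

Synchronization of chaotic systems \cite{PC} has long been used to estimate parameters from a time series \cite{Par}. A convenient version, due to Huang \cite{Hu}, adapts the coupling gains together with the parameters, using a gain law from high-gain adaptive control \cite{WB}. The driving system is
\begin{equation}\label{drive}
\dot x_i=F_i(x,p)=c_i(x)+\sum_{j=1}^m p_{ij}f_{ij}(x),\qquad i=1,\dots,n,
\end{equation}
where $c_i$ and $f_{ij}$ are locally Lipschitz. We call the $f_{ij}$ the \emph{regressors}. Throughout, $x(t)$ is a solution that is bounded for $t\ge0$. With $e=y-x$ and positive rates $r_i,\delta_{ij}$, the response system is
\begin{equation}\label{resp}
\dot y_i=F_i(y,q)-k_ie_i,\qquad \dot k_i=r_ie_i^2,\qquad \dot q_{ij}=-\delta_{ij}e_if_{ij}(y).
\end{equation}
Besides these \emph{separate gains} we consider a \emph{common gain}, for which $k_1=\dots=k_n=k$ and $\dot k=r|e|^2$. The scheme \emph{succeeds} if, from every initial value of $(y,k,q)$, the solution is bounded on $[0,\infty)$ and $e(t)\to0$. A response \emph{explodes} if $|e(t)|\to\infty$ in finite time.

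Lin and Ma \cite{LM} showed that identification of $p$ depends on linear independence of the regressors on the synchronized orbit. They also observed that the usual proof of success uses a global Lipschitz constant, which quadratic systems lack. For such systems they introduced an additional adaptive coupling proportional to $e_i^3$. This leaves a question: ``For which quadratic systems, and for which rates, does the unmodified scheme (\ref{resp}) already succeed?''

We study it under the following hypothesis, in force until Section 6. [QN]: {\it $F(\cdot,p)=Q+G$, where $Q$ is a homogeneous quadratic map and $G$ is globally Lipschitz.} There are three results.
\begin{itemize}
\item For bounded regressors, the scheme succeeds exactly when an autonomous system built from $Q$ and the rates has no bounded entire solution whose error component stays away from zero. Otherwise some response explodes (Theorem \ref{T1}).
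\item For arbitrary regressors and separate gains, an explicit inequality between $Q$ and the rates guarantees success. Its constant is optimal (Theorem \ref{T2}).
\item For bounded regressors and a common gain, the scheme succeeds exactly when $r>r_c(Q)$, where $r_c(Q)$ is the best constant in a Hardy inequality (Theorem \ref{T3}).
\end{itemize}

The Lyapunov proof in \cite{Hu,LM} needs only a one-sided Lipschitz bound, so it covers the case $e\cdot Q(e)\equiv0$. For faster growth, the usual remedy is a feedback that dominates the nonlinearity \cite{Il,LM}. The closest earlier work is by Lin \cite{Lin}, who showed that the adaptive technique can fail for locally Lipschitz systems, related this to the degree of the nonlinearity, and proposed a piecewise law. Critical growth exponents are also known for discrete-time adaptive control \cite{Guo,Liu}. Here the degree and the scheme are fixed, and the threshold lies in the rates. We know of no earlier necessary and sufficient condition of this kind for systems.

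Several tools are borrowed. Similarity variables, and the reduction of a priori bounds to a Liouville property, come from the theory of parabolic blow-up \cite{GK,PQS}. Exploding solutions of ordinary differential equations have been constructed from the leading-order dynamics in \cite{GH,Mat}. The link between Hardy inequalities and non-oscillation is classical; see \cite{Hi}.

Section 2 presents four examples, and Section 3 identifies the mechanism behind them. Sections 4 and 5 give the explicit criterion and the exact critical rate. Section 6 extends the criterion to higher-order coupling and to time delay, and Section 7 concludes.

\section{Examples Showing Failure of Synchronization}

The first example is elementary, and no novelty is claimed for it. Take $\dot x=ax^2$ with $a>0$, the signal $x\equiv0$, and no unknown parameter. Then $\dot e=ae^2-ke$ and $\dot k=re^2$. Start from $e(0)>0$ and $k(0)=0$. In the time $d\tau=e\,dt$ the system is linear:
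$$e'=ae-k,\qquad k'=re .$$
If $4r>a^2$, the orbit turns until it reaches $e=0$, so the response synchronizes. If $4r\le a^2$, then $e$ stays positive and grows exponentially in $\tau$. Hence $\int d\tau/e$ is finite and the response explodes.

The remaining examples use separate gains. The assertions about them are proved in Sections 3 and 4.

The second example is Halvorsen's system \cite{Sp},
\begin{equation}\label{halv}
\dot x_i=-ax_i-4x_{i+1}-4x_{i+2}-x_{i+1}^2\qquad(i \bmod 3),
\end{equation}
with $r_i=r$. For $r>1/4$ the scheme succeeds with any regressors. For $r\le1/4$ and bounded regressors, some response explodes. If instead the nine linear coefficients are unknown and $\delta_{ij}=\delta$, some response explodes whenever $r+3\delta\le1/4$.

The third example is the Lorenz system, with quadratic part $(0,-x_1x_3,x_1x_2)$. In the usual coordinates the scheme always succeeds. Now write the same system in the coordinates
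\begin{equation}\label{skew}
X_1=x_1+26x_3,\qquad X_2=2x_1+142x_3,\qquad X_3=x_2-x_1 .
\end{equation}
Treat its nine linear coefficients as unknown, and take the rates $r_i=15$ and $\delta_{ij}=2$ used in \cite{LM}. Then for every driving signal some response explodes. Since no Lorenz solution explodes, the adaptation itself causes this. The effect resembles diffusion-induced blow-up \cite{MNY}.

The fourth example is any planar system with
\begin{equation}\label{plane}
Q(x)=(x_2^2,\;x_2^2-x_1x_2),
\end{equation}
bounded regressors, and $r_2=1/8$. The scheme succeeds for $r_1\le2^{-13}$, but some response explodes for $r_1=15$. Thus faster adaptation can do harm.

\section{The Mechanism Behind the Failure}

We treat both kinds of gain together by writing $\dot k_i=B_i(e)$, where $B_i(e)=r_ie_i^2$ or $B_i(e)=r|e|^2$. In the second case all $k_i$ denote one variable. Put $\theta=q-p$. By [QN] and the boundedness of $x$,
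\begin{equation}\label{err}
\dot e_i=Q_i(e)-k_ie_i+h_i+\Theta_i,\qquad \Theta_i=\sum_j\theta_{ij}f_{ij}(y),
\end{equation}
where $|h(t,e)|\le L|e|$ for some constant $L$. Define
$$R^2=|e|^2+\sum_{i,j}\frac{\theta_{ij}^2}{\delta_{ij}},\qquad s_i(t)=\int_0^te_i^2,\qquad s=\sum_is_i ,$$
and let $\|Q\|=\max_{|e|=1}|Q(e)|$. The regressors cancel in the derivative of $R^2$:
\begin{equation}\label{energy}
\frac12\frac{d}{dt}R^2=e\cdot Q(e)+e\cdot h-\sum_ik_ie_i^2 .
\end{equation}

\medskip\noindent{\bf (A)} {\it If $s$ is bounded on the maximal interval of existence, the solution is global and bounded, and $e\to0$.}

Let $L'=1+L+\max_i|k_i(0)|$. The gains do not decrease, so the right side of (\ref{energy}) is at most $(\|Q\|R+L')\dot s$. Therefore
\begin{equation}\label{lin}
\frac{d}{dt}\sqrt{R^2+L'^2}\le(\|Q\|+1)\,\dot s .
\end{equation}
If $s$ is bounded, then so are $R$ and $k$, and the solution is global. Since $e\in L^2$ and $\dot e$ is bounded, $e\to0$. This proves (A).

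\medskip
Failure therefore forces $s\to\infty$. To describe it, keep only the leading terms $\dot e_i=Q_i(e)-k_ie_i$, $\dot k_i=B_i(e)$, and set
\begin{equation}\label{simvar}
u=(T-t)e,\qquad \kappa=(T-t)k,\qquad \sigma=-\log(T-t)+\text{const}.
\end{equation}
This gives the autonomous system
\begin{equation}\label{sim}
u_i'=Q_i(u)-(1+\kappa_i)u_i,\qquad \kappa_i'=-\kappa_i+B_i(u).
\end{equation}
A \emph{profile} of $(Q,B)$ is a bounded solution of (\ref{sim}) on $\mathbb R$ with $\inf|u|>0$. We measure the growth of the regressors by
$$\chi=\limsup_{|y|\to\infty}\frac1{|y|}\Big(\sum_{i,j}\delta_{ij}f_{ij}(y)^2\Big)^{1/2}.$$
This number is zero for bounded regressors, and it is small for linear regressors with small $\delta_{ij}$.

\medskip\noindent{\bf (B)} {\it Consider a sequence of schemes, none of which succeeds, with $(Q^l,B^l)\to(Q,B)$ and $\chi^l\to0$. Suppose that the limiting rates are positive. Then $(Q,B)$ has a profile.}

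The maps $G$, the regressors and the signals may depend on $l$. By (A), each scheme has a solution with $s\to\infty$ at the end of its maximal interval, which may be finite or infinite. We omit the index $l$ on these solutions. By (\ref{lin}) there is $C\ge1$, independent of $l$, such that $\|Q^l\|\le C$ and, at all sufficiently late times,
$$R\le Cs,\qquad |k|\le Cs .$$
The Cauchy--Schwarz inequality gives $|\Theta|\le R\,(\sum\delta_{ij}f_{ij}(y)^2)^{1/2}$. Hence $\limsup_t|\Theta|/s^2\le C^2\chi^l$.

The difficulty is that the gains may live on different scales, so that the error could almost vanish and then return through a weakly damped coordinate. We select long intervals on which this cannot happen.

For $J\subset\{1,\dots,n\}$ put $s_J=\sum_{i\in J}s_i$ and $\mu_l(J)=\liminf_ts_J/s$. After passing to a subsequence, all the limits $\mu(J)=\lim_l\mu_l(J)$ exist. Choose $J$, possibly empty, that is maximal among the sets with $\mu(J)=0$. There is then $\alpha>0$ such that $\mu(J\cup\{i\})>2\alpha$ for every $i\notin J$. Thus, for large $l$ and late times,
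$$s_J+s_i\ge2\alpha s\qquad(i\notin J).$$
Choose $\Lambda_l\to\infty$ with $\Lambda_l(\mu_l(J)+1/l)\to0$. There are arbitrarily late times $t_l$ at which $s_J/s\le\mu_l(J)+1/l$. Let $I_l$ be an interval ending at $t_l$ on which $s$ grows by the factor $\Lambda_l$. As $s_J$ is nondecreasing, $s_J/s\le\Lambda_l(\mu_l(J)+1/l)$ on $I_l$. In particular $s_i\ge\alpha s$ there for $i\notin J$ and large $l$.

Below, $o(1)$ tends to zero as $l\to\infty$, uniformly on $I_l$. If each $t_l$ is late enough, there is $\beta>0$, independent of $l$, such that on $I_l$
\begin{equation}\label{window}
\begin{gathered}
k_i\ge\beta s\quad(i\notin J),\qquad k_i\ge-o(1)s\quad(i\in J),\\
s_J\le o(1)s,\qquad |h|\le o(1)s|e|,\qquad|\Theta|\le o(1)s^2 .
\end{gathered}
\end{equation}
Put $\varepsilon=\beta/(8C)$. Wherever $|e|\le2\varepsilon s$, equations (\ref{energy}) and (\ref{window}) give, for $W=R$,
\begin{equation}\label{W1}
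\frac12\frac{d}{dt}W^2\le\Big(-\frac{3\beta}4+o(1)\Big)s\dot s+\beta s\dot s_J .
\end{equation}
If also $|e|\ge\varepsilon s$, then $|e\cdot\Theta|\le o(1)s\dot s$, so (\ref{W1}) holds for $W=|e|$ as well. In either case, for large $l$,
\begin{equation}\label{W2}
\frac{d}{dt}\Big(\frac{W^2}{2s^2}-\beta\frac{s_J}{s}\Big)\le-\frac\beta2\,\frac{\dot s}{s}.
\end{equation}

Suppose that $|e|\le\varepsilon s$ at some $t'\in I_l$. By (\ref{W2}) with $W=|e|$, and because $s_J/s=o(1)$, the ratio $|e|/s$ cannot climb from $\varepsilon$ to $2\varepsilon$ within $I_l$. So (\ref{W2}) with $W=R$ holds on all of $[t',t_l]$. Integration gives
$$s(t_l)/s(t')\le M:=\exp(C^2/\beta+2).$$
Consequently $I_l$ has an initial segment $[a_l,b_l]$ on which $s$ grows by the factor $\Lambda_l/(2M)$ and
$$\varepsilon s\le|e|\le Cs .$$

On this segment $\frac{d}{dt}(1/s)\in[-C^2,-\varepsilon^2]$. With $T=b_l+1/s(b_l)$, the product $(T-t)s(t)$ therefore lies between two positive constants independent of $l$. In the variables (\ref{simvar}), $u$ and $\kappa$ are uniformly bounded, $|u|$ is uniformly bounded below, and the length of the $\sigma$-interval tends to infinity. System (\ref{sim}) holds up to an error $o(1)$, because $(T-t)^2|h+\Theta|=o(1)$. Centering the intervals and applying the Arzel\`a--Ascoli theorem produces a profile. This proves (B).

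\medskip
For the converse we allow regressors of the form
\begin{equation}\label{aff}
f_{ij}=\ell_{ij}+\text{a bounded function},\qquad \ell_{ij}\ \text{linear}.
\end{equation}
With $\vartheta=(T-t)\theta$, the leading terms give
\begin{equation}\label{ext}
\begin{gathered}
u_i'=Q_i(u)-(1+\kappa_i)u_i+\sum_j\vartheta_{ij}\ell_{ij}(u),\\
\kappa_i'=-\kappa_i+B_i(u),\qquad
\vartheta_{ij}'=-\vartheta_{ij}-\delta_{ij}u_i\ell_{ij}(u).
\end{gathered}
\end{equation}

\noindent{\bf (C)} {\it If (\ref{ext}) has a nonempty compact invariant set $\mathcal K$ on which $u\neq0$, then for every driving signal some response explodes.}

Write (\ref{ext}) as $U'=\Phi(U)$. Fix $T>0$ and put $T-t=T\exp(-\sigma)$ for $\sigma\ge0$. By (\ref{err}) and (\ref{aff}), the full response system becomes
$$U'=\Phi(U)+P(\sigma,U),\qquad |P(\sigma,U)|\le C_1T\exp(-\sigma).$$
Here $P$ is continuous, the bound holds within distance $1$ of $\mathcal K$, and $C_1$ is independent of $T$. We look for a solution asymptotic to an orbit in $\mathcal K$. No hyperbolicity is needed.

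The set $\mathcal K$ carries an invariant probability measure. By the multiplicative ergodic theorem \cite{Os}, it contains a forward regular orbit $U_*(\sigma)$. This means that $w'=D\Phi(U_*)w$ has a fundamental matrix $Y$, with columns $Y_j$, such that
$$\sigma^{-1}\log|Y_j|\to\lambda_j,\qquad \sigma^{-1}\log|\det Y|\to\sum_j\lambda_j\qquad(\sigma\to\infty).$$
Let $Z_j$ be the rows of $Y^{-1}$. Since $|Z_j|\le\prod_{i\ne j}|Y_i|/|\det Y|$, we have
$$|Y_j|\le C_2\exp\big((\lambda_j+\tfrac18)\sigma\big),\qquad |Z_j|\le C_2\exp\big((-\lambda_j+\tfrac18)\sigma\big).$$
Set $\sigma_j=\infty$ if $\lambda_j>-7/8$, and $\sigma_j=0$ otherwise. For continuous $b$ with $|b|\le A\exp(-\sigma)$, the function
$$(\mathcal Gb)(\sigma)=\sum_jY_j(\sigma)\int_{\sigma_j}^\sigma Z_jb$$
solves $w'=D\Phi(U_*)w+b$. Each summand is at most a constant times $A(1+\sigma)\exp(-3\sigma/4)$. Hence $|\mathcal Gb|\le C_3A\exp(-\sigma/2)$.

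For $0<\rho\le1$, let $\mathcal B$ be the set of continuous $w$ with $|w|\le\rho\exp(-\sigma/2)$. For $w\in\mathcal B$ put
$$b_w=\Phi(U_*+w)-\Phi(U_*)-D\Phi(U_*)w+P(\sigma,U_*+w).$$
Then $|b_w|\le(C_4\rho^2+C_1T)\exp(-\sigma)$. Choose first $\rho<\min_{\mathcal K}|u|$, and then $T$, so small that $C_3(C_4\rho^2+C_1T)\le\rho$. The map $w\mapsto\mathcal Gb_w$ sends $\mathcal B$ into itself. By dominated convergence it is continuous for locally uniform convergence, and its image has uniformly bounded derivatives. The Schauder--Tychonoff theorem gives a fixed point $w$. For the response $U_*+w$, the quantity $(T-t)|e(t)|$ stays between two positive constants. This proves (C).

\medskip
For bounded regressors $\ell_{ij}=0$, and the closure of a profile, with $\vartheta=0$, is a set $\mathcal K$ as in (C). An equilibrium of (\ref{ext}) with $u\ne0$ is such a set in general. Together with (B), this establishes the following.

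\begin{theorem}\label{T1}
Assume [QN], with separate gains or a common gain.
\begin{enumerate}
\item[(i)] If $(Q,B)$ has no profile, there is $\chi_0>0$, depending only on $Q$ and the rates of the gains, such that the scheme succeeds whenever $\chi\le\chi_0$.
\item[(ii)] For bounded regressors, the scheme succeeds if and only if $(Q,B)$ has no profile. If there is a profile, then for every driving signal some response explodes.
\item[(iii)] For regressors of the form (\ref{aff}), some response explodes, for every driving signal, if there is $u\neq0$ with
\begin{equation}\label{alg}
Q_i(u)=u_i\Big(1+B_i(u)+\sum_j\delta_{ij}\ell_{ij}(u)^2\Big),\qquad i=1,\dots,n .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}\label{closed}
{\rm Among pairs $(Q,B)$ with positive rates, those having a profile form a closed set. Indeed, a profile is itself an exploding response for $G=0$, $x\equiv0$ and no unknown parameters, so (B) applies to any convergent sequence of such pairs.}
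\end{remark}

\begin{remark}
{\rm Success yields identification under the independence condition of \cite{LM}, taken in this form: the positive limit set of $x$ contains an orbit $\xi(t)$ along which, for each $i$, the $f_{ij}$ are linearly independent. To see this, note that $R$ converges, because the right side of (\ref{energy}) is integrable. Take $t_l\to\infty$ with $x(t_l)\to\xi(0)$ and $\theta(t_l)\to\theta^*$. Since $e$ and $\dot\theta$ tend to zero, integration of (\ref{err}) from $t_l$ to $t_l+t$ gives $\int_0^t\sum_j\theta_{ij}^*f_{ij}(\xi)=0$ for all $t$. Hence $\theta^*=0$, so $R\to0$ and $q\to p$.}
\end{remark}

We now return to the examples. For (\ref{halv}), the vector $u=-\lambda(1,1,1)$ solves (\ref{alg}) if $\lambda=1+(r+3\delta)\lambda^2$, where $\delta$ is replaced by $0$ for bounded regressors. A positive root exists when $r+3\delta\le1/4$.

For the Lorenz system, the quadratic part sends $(1,1,0)$ to $(0,0,1)$. In the coordinates (\ref{skew}) it thus sends $u=(1,2,0)$ to $(26,142,0)$. This vector has components $u_i(1+15u_i^2+2|u|^2)$, so (\ref{alg}) holds.

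For (\ref{plane}) with $r_1=15$, equation (\ref{alg}) is solved by $u=(1,4)$. Now let $r_1\le2^{-13}$ and suppose that a profile exists. It gives a solution of
$$\dot e_1=e_2^2-k_1e_1,\qquad\dot e_2=e_2(e_2-e_1-k_2),\qquad \dot k_i=r_ie_i^2$$
on $t<0$ that tends to zero as $t\to-\infty$ and satisfies $|e|\ge c/|t|$ for some $c>0$. Put $S=\int_{-\infty}^te_2^2=8k_2$. Then $0\le e_1\le S$. If $e_2\equiv0$, or if $e_2<k_2$ at some time, then $|e_2|$ does not increase afterwards and $e$ stays bounded, which is impossible. Hence $e_2\ge S/8>0$ and $e_1\le8e_2$. It follows that $S\to\infty$, that $k_1\le64r_1S$, and that
$$k_1e_1\le2^{12}r_1e_2^2\le e_2^2/2 .$$
Thus $e_1\ge S/2$. The positive ratio $z=e_2/S$ then satisfies
$$\frac{dz}{d\log S}\le1-\frac1{2z}-z\le1-\sqrt2<0,$$
which contradicts $S\to\infty$. So there is no profile, and the scheme succeeds.

\section{Complete Synchronization without Cubic Coupling}

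We next give an explicit condition that places no restriction on the growth of the regressors. It rests on one differential inequality.

\medskip\noindent{\bf (D)} {\it Let $0<\Gamma<4$. Suppose that $C^1$ functions $N$ and $S$ satisfy, on $[0,T)$ with $T\le\infty$,
\begin{equation}\label{NS}
\dot S\ge0,\qquad N\ge|e|^2+S^2/\Gamma,\qquad \dot N\le2|e|\dot S .
\end{equation}
Then $N$ is bounded.}

Wherever $S>0$,
$$\frac{d}{dt}\frac N{S^2}\le\frac{2\dot S}{S}\Big(\frac{|e|}S-\frac{|e|^2}{S^2}-\frac1\Gamma\Big)\le-2\Big(\frac1\Gamma-\frac14\Big)\frac{\dot S}S .$$
Since $N\ge0$, this bounds $S$ from above. Finally $\frac d{dt}\sqrt{N+1}\le\dot S$, which proves (D).

\medskip
Take separate gains, and suppose that numbers $\gamma_i\ge0$ satisfy
\begin{equation}\label{gam}
e\cdot Q(e)\le|e|\sum_i\gamma_ie_i^2\qquad\text{for all }e\in\mathbb R^n .
\end{equation}
Assume that $\Gamma=\sum_i\gamma_i^2/r_i<4$. By enlarging the $\gamma_i$ slightly, we may assume $\Gamma>0$. Set
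$$N=R^2+\sum_i\frac{(k_i-L)^2}{r_i},\qquad S=\sum_i\frac{\gamma_i(k_i-L)}{r_i}.$$
Here $N$ is twice the Lyapunov function of \cite{Hu,LM}, but it need no longer decrease. We have $\dot S=\sum\gamma_ie_i^2$, and (\ref{energy}) gives $\dot N\le2e\cdot Q(e)\le2|e|\dot S$. The middle inequality of (\ref{NS}) is the Cauchy--Schwarz inequality. By (D) the gains are bounded, and by (A) the scheme succeeds.

Conversely, let $\gamma_i\ge0$ and $r_i>0$ be given with $\Gamma\ge4$. Choose $\lambda>0$ with $1+\Gamma\lambda^2=\Gamma\lambda$, and put
$$Z=\sum_i\gamma_i/r_i,\qquad u_i=\lambda\sqrt{Z\gamma_i/r_i},\qquad w_i=u_i+r_iu_i^3 .$$
Then $|u|=\lambda Z$ and
$$u\cdot w=\lambda^2Z^2(1+\Gamma\lambda^2)=\lambda^3Z^2\Gamma=|u|\sum_i\gamma_iu_i^2 .$$
With $\Delta=\mathrm{diag}(\gamma_i)$, the vector $w/|u|-\Delta u$ is therefore orthogonal to $u$. So it equals $\Omega u$ for some skew-symmetric matrix $\Omega$. The quadratic map
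$$Q(e)=\frac{u\cdot e}{|u|}\,(\Delta+\Omega)e$$
satisfies (\ref{gam}) and $Q(u)=w$, which is (\ref{alg}) for bounded regressors. We have proved the following.

\begin{theorem}\label{T2}
Assume [QN] and (\ref{gam}), with separate gains. If $\sum_i\gamma_i^2/r_i<4$, the scheme succeeds for all locally Lipschitz regressors and all $\delta_{ij}>0$. For any $\gamma_i\ge0$ and $r_i>0$ with $\sum_i\gamma_i^2/r_i\ge4$, there is a $Q$ satisfying (\ref{gam}) for which, with bounded regressors, some response explodes.
\end{theorem}

For Halvorsen's system,
$$|e\cdot Q(e)|\le|e|\,(e_1^2e_2^2+e_2^2e_3^2+e_3^2e_1^2)^{1/2}\le|e|^3/\sqrt3 .$$
Hence $\Gamma=1/r$, and the scheme succeeds for $r>1/4$. For the Lorenz system in its usual coordinates one may take $\gamma_i=0$. This completes the proof of the assertions in Section 2.

\begin{remark}
{\rm The second example of \cite{LM}, a perturbed Chen system with quadratic regressors, satisfies (\ref{gam}) with $\gamma_1=\gamma_2=0.1/7.19^2$ and $\gamma_3=0$. With the rates $r_i=2$ used there, linear coupling thus synchronizes to every bounded signal. For the R\"ossler system, $Q(e)=(0,0,e_1e_3)$. A profile has $\kappa_i\ge0$, so boundedness in backward time forces $u_1=u_2=0$ and then $u_3=0$. Hence there is no profile, and Theorem \ref{T1}(i) applies at all rates.}
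\end{remark}

\section{The Exact Critical Rate for a Common Gain}

By the fourth example, success with separate gains is not monotone in the rates. With a common gain it is, because the coupling only changes the clock and the amplitude of the uncoupled quadratic flow.

Let $\zeta(\tau)$ solve $\zeta'=Q(\zeta)$ for small $\tau<0$, with $|\zeta|\to\infty$ as $\tau\to0$. Define its \emph{Hardy constant} by
$$H(\zeta)=\lim_{\varepsilon\downarrow0}\ \inf_\psi\frac{\int\psi'^2\,d\tau}{\int|\zeta|^2\psi^2\,d\tau},$$
where $\psi$ ranges over nonzero Lipschitz functions with compact support in $(-\varepsilon,0)$. Let $r_c(Q)$ be the supremum of $H(\zeta)$ over all such $\zeta$, and put $r_c(Q)=0$ if there are none.

Hardy's inequality $\int\psi'^2\ge\frac14\int\psi^2/\tau^2$ is sharp on every interval $(-\varepsilon,0)$. Let $\gamma=\max_{|\xi|=1}\xi\cdot Q(\xi)$. Since $(1/|\zeta|)'\ge-\gamma$, we have
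\begin{equation}\label{low}
|\zeta(\tau)|\ge\frac1{\gamma|\tau|},\qquad\text{and hence}\qquad r_c(Q)\le\frac{\gamma^2}4 .
\end{equation}

Suppose first that a profile exists for the rate $r$. It gives a solution of
\begin{equation}\label{hom}
\dot e=Q(e)-ke,\qquad\dot k=r|e|^2
\end{equation}
on $t<0$, with $k>0$ and with $|t||e|$ between two positive constants. Put
$$a=\exp\Big(-\int_{-1}^tk\Big),\qquad\tau=-\int_t^0a,\qquad\zeta=e/a .$$
Differentiation with respect to $\tau$ gives $\zeta'=Q(\zeta)$, $a'=-k$, and
\begin{equation}\label{schr}
a''+r|\zeta|^2a=0 .
\end{equation}
As $a$ decreases, $|\zeta|\to\infty$. As $a>0$, every test function satisfies
$$\int\big(\psi'^2-r|\zeta|^2\psi^2\big)=\int a^2\big((\psi/a)'\big)^2\ge0 .$$
Thus $r\le H(\zeta)\le r_c(Q)$. Note also that $|\tau|\le a|t|$, so $|\tau||\zeta|$ is bounded.

Conversely, let $0<r<r_c(Q)$, and choose $\zeta$ with $H(\zeta)>r$. A nontrivial solution of (\ref{schr}), restricted to the interval between two of its zeros, is a test function with quotient $r$. So it cannot have two zeros close to $0$, and (\ref{schr}) has a solution $a$ that is positive near $0$. Then $e=a\zeta$ and $k=-a'$ solve (\ref{hom}) in the time $dt=d\tau/a$. Being positive and concave, $a$ is at least $c|\tau|$ near $0$ for some $c>0$. By (\ref{low}),
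$$k'=r|\zeta|^2a\ge\frac{rc}{\gamma^2|\tau|},$$
so $k\to\infty$. The scheme (\ref{hom}) does not succeed, and by (B) a profile exists. If $r_c(Q)>0$, Remark \ref{closed} gives a profile at $r=r_c(Q)$ as well. The preceding paragraph then shows that the supremum defining $r_c(Q)$ is attained.

Finally, if some exploding $\zeta$ satisfies $|\zeta|\le A/|\tau|$, Hardy's inequality gives $H(\zeta)\ge1/(4A^2)$. Combining these facts with Theorem \ref{T1}, we obtain the following.

\begin{theorem}\label{T3}
Assume [QN], with a common gain and bounded regressors. The scheme succeeds if and only if $r>r_c(Q)$. For $0<r\le r_c(Q)$ and every driving signal, some response explodes. Moreover, $r_c(Q)>0$ if and only if $\zeta'=Q(\zeta)$ has an exploding solution with $|\zeta(\tau)|=O(1/|\tau|)$.
\end{theorem}

\begin{remark}
{\rm The last condition is invariant under linear changes of coordinates. For the Lorenz system $|\zeta|$ is conserved, so $r_c=0$ in all linear coordinates, including (\ref{skew}). A common gain then succeeds at every rate, for bounded regressors and, by Theorem \ref{T1}(i), for linear regressors with sufficiently small $\delta_{ij}$.}
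\end{remark}

\begin{remark}
{\rm If $Q(\xi)=\xi\neq0$, then $\zeta=\xi/|\tau|$ has $H(\zeta)=1/(4|\xi|^2)$. If $Q\neq0$ is a gradient, a unit vector $v$ maximizing $v\cdot Q(v)$ satisfies $Q(v)=\gamma v$, so $r_c=\gamma^2/4$. Straight rays do not suffice in general. The map
$$Q(\zeta)=\big(\zeta_3(\zeta_1-\zeta_2),\ \zeta_3(\zeta_1+\zeta_2),\ \zeta_1^2+\zeta_2^2\big)$$
has no nonzero fixed point. Its flow conserves $\zeta_1^2+\zeta_2^2-\zeta_3^2$, so $\zeta_3'=\zeta_3^2+\text{const}$. Exploding solutions exist and all have $|\zeta|^2\sim2/\tau^2$. Hence $r_c=1/8$.}
\end{remark}

\section{Higher-Order Coupling and Time Delay}

Claim (D) also applies to the two other schemes of \cite{LM}. First add to the $i$th equation of (\ref{resp}) the term $-\omega_ie_i^{d-1}$, with $\dot\omega_i=\rho_ie_i^d$, where $d\ge4$ is even and $\rho_i>0$. The cubic coupling is the case $d=4$. Let $F(\cdot,p)$ be a polynomial of degree at most $d$, whose homogeneous part $F^{(d)}$ of degree $d$ satisfies
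\begin{equation}\label{high}
e\cdot F^{(d)}(e)\le|e|\sum_i\gamma_ie_i^d,\qquad\gamma_i>0 .
\end{equation}
For large $L$, the remaining terms of $e\cdot(F(y,p)-F(x,p))$ are at most $L\sum(e_i^2+e_i^d)$. Hence (\ref{NS}) holds with $\Gamma=\sum\gamma_i^2/\rho_i$ and
$$N=R^2+\sum_i\frac{(k_i-L)^2}{r_i}+\sum_i\frac{(\omega_i-L)^2}{\rho_i},\qquad S=\sum_i\frac{\gamma_i(\omega_i-L)}{\rho_i}.$$

Next consider the scalar equation $\dot x=af(x)+bg(x_\tau)$, where $x_\tau(t)=x(t-\tau)$. Its response, with continuous initial data, is
\begin{equation}\label{delay}
\begin{gathered}
\dot y=\alpha f(y)+\beta g(y_\tau)-ke+\omega e_\delta,\\
\dot\alpha=-ef(y),\qquad\dot\beta=-eg(y_\tau),\qquad\dot k=re^2,\qquad\dot\omega=-ee_\delta .
\end{gathered}
\end{equation}
Let $f(x)-x^2$ and $g(x)-x^2$ be globally Lipschitz, and let $\gamma=|a|+|b|>0$. Set $S=\gamma(k-L)/r$ and
$$N=e^2+(\alpha-a)^2+(\beta-b)^2+\omega^2+\frac{(k-L)^2}r+\int_{t-\tau}^t\Big(\frac43|b||e|^3+e^2\Big).$$
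Young's inequality gives $|e|e_\tau^2\le\frac13|e|^3+\frac23|e_\tau|^3$. For large $L$, the quadratic terms of $\dot N$ are absorbed by $-2Le^2-e_\tau^2$. Thus $\dot N\le2\gamma|e|^3$, and (\ref{NS}) holds with $\Gamma=\gamma^2/r$.

In both cases a bound on $N$ makes the solution global and bounded, with $e\in L^2$ and $\dot e$ bounded. So $e\to0$, and (D) yields the following.

\begin{prop}
For a bounded driving signal, the scheme with coupling of order $d-1$ succeeds for polynomial systems of degree at most $d$ satisfying (\ref{high}), provided $\sum_i\gamma_i^2/\rho_i<4$. Under the stated assumptions on $f$ and $g$, the scheme (\ref{delay}) succeeds for all delays, provided $(|a|+|b|)^2<4r$.
\end{prop}

In particular, the cubic coupling designed for quadratic systems handles every quartic system once the rates $\rho_i$ are large enough.

\section{Conclusion}

For a quadratic driving system with a bounded signal, the cubic coupling can always be dropped if all gains adapt fast enough, and the constant in the criterion $\sum\gamma_i^2/r_i<4$ is optimal. For bounded regressors, success depends only on the quadratic part and the rates, and a scheme that does not succeed has an exploding response. With a common gain, the dividing rate is then a Hardy constant of the uncoupled quadratic flow.

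Three matters remain open. For separate gains, we have an exact criterion but no formula for the successful rates of a general $Q$. For unbounded regressors, our conditions for success and for explosion need not meet. Finally, Theorem \ref{T1} produces an exploding response, but does not measure the set of initial states that lead to one.

\end{document}
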